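# Standardization squares the sample size needed to infer on joint associations from marginal associations and a reference sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint regression coefficients are routinely estimated from the marginal correlations (or z-scores) of one sample and the correlation matrix of another, the reference panel. Each sample is thereby divided by its own standard deviations. We ask how much information this discards. For sparse coefficients and Gaussian covariates with an unrestricted correlation matrix, we find the minimax prediction rate with and without standardization. With $p$ covariates and $n$ the smaller of the two sample sizes, the cost of working with two samples is of order $\log p/n$ if neither is standardized, and $\sqrt{\log p/n}$ if either is. The sample size needed to identify the causal variants rises from $\lambda^{-1}\log p$ to $\lambda^{-2}\log p$, where $\lambda$ is the smallest sparse eigenvalue. The loss occurs with three covariates, applies to every estimator, and remains with an infinite panel. For genotypes, the same squaring occurs generically when a rare haplotype breaks a linear relation among three or more SNPs. Rescaling the marginal associations, using their reported standard errors, restores the fast rate.

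## 1 Introduction

Let a response $y$ and a vector $x$ of $p$ covariates, each with mean zero and variance one in the population, follow the linear model

$$y=x'\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2)\ \text{independent of }x. \tag{1}$$

In genetic fine-mapping the covariates are single-nucleotide polymorphisms (SNPs). An original study of $n_o$ individuals reports the vector $\hat a$ of sample correlations between the SNPs and the phenotype. A reference panel of $n_r$ other individuals supplies an estimate $\hat R_r$ of the correlation matrix $R$ of $x$, the linkage disequilibrium (LD) matrix. The estimator of Yang et al. (2012) is

$$\hat\beta_{mc}=\hat R_r^{-1}\hat a. \tag{2}$$

Penalized and Bayesian methods use the same inputs (Mak et al., 2017; Zou et al., 2022).

Small panels are known to produce false discoveries (Benner et al., 2017; Deng and Pan, 2018). Frostig and Heller (2022) obtained valid tests by deriving the limiting distribution of $\hat\beta_{mc}$ for fixed $R$. Their variance involves the fluctuations of a sample *correlation* matrix, since each sample is standardized separately. Li, Cai and Li (2022) found the minimax rate $k\log p\,(1/n_o+h/n_r)$ for $k$-sparse coefficients explaining a fraction $h$ of the variance. They work with cross-products that are not standardized in the sample, and assume that the eigenvalues of the covariance matrix are bounded away from zero and infinity. In both settings the squared error is inversely proportional to the sample size, which suggests that standardization affects only constants.

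We show that it changes the rate. Let $n=\min(n_o,n_r)$, and suppose that one SNP equals the sum of two others in all but a fraction $\lambda$ of the population. Deciding which of the three are causal amounts to detecting a departure of order $\lambda$ from the same relation among their covariances with $y$. Sample covariances inherit the relation, and the noise in the departure is only of order $\sqrt{\lambda/n}$. Sample correlations obey a relation whose coefficients are the standard deviations in the original study. The panel predicts these with an error of order $n^{-1/2}$. Thus covariances require $n\gg\lambda^{-1}$, while correlations require $n\gg\lambda^{-2}$. Our main results show that no procedure can circumvent this.

Other effects of standardization have been studied. Azriel, Davenport and Schwartzman (2025) show that it can bias heritability estimates, and Zhou and Yin (2026) that it passes the fluctuations of strong factors to the remaining eigenvalues. Dun et al. (2024) treat summary statistics that are incompatible with a singular LD matrix. In two-sample instrumental variable analysis, Inoue and Solon (2010) show that the choice of sample second moments changes the asymptotic variance. Some fine-mapping methods already work with cross-products (Newcombe, Conti and Richardson, 2016). We know of no earlier result separating the rates attainable on the two scales.

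A slow rate of order $n^{-1/2}$ is familiar for lasso-type methods under collinearity (Zhang, Wainwright and Jordan, 2017). There it is a property of the method, since best subset selection attains the fast rate (Raskutti, Wainwright and Yu, 2011). Here it is a property of the data.

§2 defines the types of data that we compare. §3 gives their minimax rates, and §4 treats discrete genotypes. §5 constructs a test whose asymptotic variance never exceeds that of the test of Frostig and Heller, and evaluates an example. §6 is a discussion. The proofs are in the supplementary material (SM).

## 2 Set-up and goal

The $n_o+n_r$ individuals are drawn independently from one population, and $R$ is nonsingular. The variables are recorded in their original units, whose population means and variances are unknown. The coefficients in (1) refer to the population-standardized scale. We write $a=R\beta$ and $h=\beta'R\beta=1-\sigma^2$. The symbol $\circ$ denotes the entrywise product, and $x^2=x\circ x$.

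Let $X_r^*$ be the recorded panel, and $X_r$ the panel after its columns are centered and standardized. Let $D_o$ and $D_r$ be the diagonal matrices of sample standard deviations of the covariates, and $s$ the sample standard deviation of the response. We compare four types of data.

| Type | Standardized sample | Available to the analyst |
|---|---|---|
| $U$ | neither | $\hat a,\ D_o,\ s,\ X_r^*$ |
| $S_o$ | original study | $\hat a,\ X_r^*$ |
| $S_r$ | reference panel | $\hat a,\ D_o,\ s,\ X_r$ |
| $S$ | both | $\hat a,\ X_r$ |

Given $n_o$, the vector $\hat a$ is equivalent to the marginal $t$-statistics. The standard error of the $l$th marginal slope is $(s/D_{o,ll})\{(1-\hat a_l^2)/(n_o-2)\}^{1/2}$. A study that reports slopes, standard errors and $s$ therefore provides $D_o$.

With data of type $U$ we can put both samples on the scale of the panel. Define the *rescaled* marginal associations and joint estimator by

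$$\tilde a=D_r^{-1}D_o\,\hat a,\qquad \tilde\beta=\hat R_r^{-1}\tilde a. \tag{3}$$

We measure error by the prediction loss $L(\hat\beta)=(\hat\beta-\beta)'R(\hat\beta-\beta)$. This loss charges little for confusing nearly identical predictors, so with individual-level data collinearity does not slow the rate. For $0<B<1$ let

$$\mathcal B=\{b\in\mathbb R^p:\ \|b\|_0\le k,\ \|b\|_1\le B\},\qquad \hat\beta[v]\in\arg\min_{b\in\mathcal B}\,\{b'\hat R_rb-2b'v\}.$$

If a sample standard deviation vanishes, we set the estimator to zero. The case $k=p$ covers a small region without sparsity.

Our goal is to determine the minimax risk $M_T=\inf_{\hat\beta}\sup\mathbb E\,L(\hat\beta)$. The infimum is over estimators based on data of type $T$. The supremum is over $\beta\in\mathcal B$ and all nonsingular Gaussian covariate distributions.

## 3 Inferring the joint effects with and without standardization

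**Theorem 3.1.** *Let $k\ge2$, $p\ge3$ and $n=\min(n_o,n_r)\ge2$. Up to constants depending only on $k$,*

$$M_U\asymp\min\Big\{B^2,\ \frac{\log p}{n_o}+B^2\,\frac{\log p}{n}\Big\}, \tag{4}$$

$$M_{S_o}\asymp M_{S_r}\asymp M_S\asymp\min\Big\{B^2,\ \frac{\log p}{n_o}+B^2\sqrt{\frac{\log p}{n}}\Big\}. \tag{5}$$

*The rates are attained by $\hat\beta[\tilde a]$ and $\hat\beta[\hat a]$, respectively. These two upper bounds also hold for every covariate distribution with $\|x\|_\infty\le K$, with constants depending on $k$ and $K$. For $k=1$, all four minimax risks are of order $\min\{B^2,\log p/n_o\}$.*

The upper bounds are proved in SM §S1 and the lower bounds in SM §S2. We draw three conclusions. First, standardizing one sample is as harmful as standardizing both. Full summary statistics cannot repair a panel released only as a correlation matrix, and an individual-level panel cannot repair z-scores. Second, the slow rate persists as $n_r\to\infty$. The in-sample matrix $\hat R_o$ gives the rate $\log p/n_o$, so for an analyst holding z-scores the true LD matrix is polynomially worse than the in-sample one. Third, the effect appears as soon as a second causal variant is allowed.

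The corresponding statement for fine-mapping is the following.

**Corollary 3.2.** *Fix $k\ge2$ and $B$, and let $p\ge3$. Consider Gaussian covariates with $b'Rb\ge\lambda\|b\|_2^2$ for all $2k$-sparse $b$, and $\beta\in\mathcal B$ with nonzero entries of size at least $B/(3k)$. Say that recovery is possible if some procedure finds the support of $\beta$ with probability at least $0.95$ throughout this class. There are $c,C,\lambda_0>0$, depending only on $k$ and $B$, such that for $\lambda\le\lambda_0$:*

*(i) with data of type $U$, recovery is possible if $n\ge C\lambda^{-1}\log p$, and impossible if $n_o\le c\lambda^{-1}\log p$;*

*(ii) with data of type $S_o$, $S_r$ or $S$, recovery is possible if $n\ge C\lambda^{-2}\log p$, and impossible if $n\le c\lambda^{-2}\log p$.*

If only the explained variance is bounded, rather than $\|\beta\|_1$, standardization destroys uniform consistency.

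**Proposition 3.3.** *Let $p=3$. Suppose that the Gaussian covariate distribution and the variance of the response are known. There is an absolute $c>0$ such that for every $n_o\ge2$ there is an $R$ with*

$$\inf_{\hat\beta}\ \sup_{\beta:\ \beta'R\beta\le1/2}\mathbb E\,L\big(\hat\beta(\hat a)\big)\ge c.$$

*In contrast, $R^{-1}$ times the unbiased sample covariance of $x$ and $y$ has risk $(3+h)/(n_o-1)$ for every $R$.*

Both results are proved in SM §S2.3.

## 4 Inferring the joint effects of genomic covariates

Linear relations among SNPs arise without any recombination. If a clade consists of two subclades, the SNP marking the clade is the sum of the SNPs marking the subclades. A rare haplotype that belongs to the clade but to neither subclade breaks the relation. We now show that the squaring is generic for relations of this kind.

Fix $p$. Let $P$ be a distribution on the haplotypes $\{0,1\}^p$ with allele frequencies $q_l\in(0,1)$, and put $\gamma_l=(1-2q_l)/\sqrt{q_l(1-q_l)}$. Assume that the SNPs obey exactly one affine relation under $P$, so that the null space of their correlation matrix $R_0$ is spanned by a vector $\omega\ne0$. Let $P^*$ be the point mass at a haplotype that violates the relation, and let

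$$P_\lambda=(1-\lambda)P+\lambda P^*.$$

A genotype is the sum of two independent haplotypes. A model is specified by a haplotype distribution and a coefficient vector.

**Theorem 4.1.** *Fix $j$ with $\omega_j\ne0$, and $\beta^0$ with $\beta^0_j=0$ and $\beta^{0\prime}R_0\beta^0<1$. Assume that*

$$\gamma_l\,(R_0\beta^0)_l\ \text{ is not constant over }\{l:\omega_l\ne0\}. \tag{6}$$

*Let $\lambda\to0$ and $n\lambda\to\infty$, and let $\mathsf A$ be the model $(P_\lambda,\beta^0+\omega)$.*

*(i) If $n\lambda^2\to0$, there are models with $\beta_j=0$ under which the distribution of $(\hat a,X_r^*)$ is within total variation distance $o(1)$ of its distribution under $\mathsf A$. Their coefficients are $\beta^0+O(\lambda)$, and their haplotype frequencies are within a factor $1+O(\lambda)$ of $P_\lambda$.*

*(ii) These models and $\mathsf A$ have bounded $x$ and $\beta$, and $R\succeq c\lambda I$ for some $c>0$. Along any sequence of models with these three properties,*

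$$\|\tilde\beta-\beta\|=O_P\big((n\lambda)^{-1/2}\big),\qquad \|\hat\beta_{mc}-\beta\|=O_P\big((n\lambda^2)^{-1/2}\big).$$

SM §S3 gives the proof. In the range $\lambda^{-1}\ll n\ll\lambda^{-2}$, no valid test of $\beta_j=0$ based on z-scores and the panel has asymptotic power above its level against $\mathsf A$, however large the original study is. In the same range the rescaled estimator is consistent.

**Remark 1.** Suppose that the relation involves at least three SNPs, not all of frequency $1/2$. As $\beta^0$ ranges over $\{b:b_j=0\}$, the vector $R_0\beta^0$ ranges over $\omega^\perp$, so any two of its coordinates vary freely. Hence (6) fails only on a proper subspace. If the relation involves just two SNPs, (6) never holds. The theorem thus concerns a kind of collinearity that pruning by pairwise correlation need not remove.

**Remark 2.** The rate $n^{-1/2}$ in (5) cannot be improved over any class of genotype models containing those of the theorem. If an estimator had maximal risk $o(n^{-1/2})$, we could choose $\lambda=o(n^{-1/2})$ of larger order than both this risk and $1/n$. Since $L(\hat\beta)\ge c\lambda\|\hat\beta-\beta\|^2$, the estimator would be consistent under both sequences in (i), which is impossible.

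## 5 Testing a joint effect

### 5.1 Standardization as a control variate

We return to a fixed covariate distribution, as in Frostig and Heller (2022), and test $H_0:\beta_j=0$. Let $\delta$ be the vector with entries $D_{o,ll}^2/D_{r,ll}^2-1$. Define

$$\nu=R^{-1}e_j,\qquad \psi=(\nu'x)(\beta'x),\qquad V(\theta)=\mathbb V(\psi-\theta'x^2).$$

**Proposition 5.1.** *Assume that $x$ has finite fourth moments, $\beta_j=0$, $n\to\infty$ and $n_r/n_o\to\alpha\in[0,\infty)$. If $\hat\theta\to\theta$ in probability, then*

$$\sqrt{n_r}\,(\tilde\beta_j-\hat\theta'\delta)\ \xrightarrow{d}\ N\big(0,\ \alpha\sigma^2\nu_j+(1+\alpha)V(\theta)\big). \tag{7}$$

*Moreover, $\hat\beta_{mc,j}=\tilde\beta_j-\theta_{mc}'\delta+o_P(n_r^{-1/2})$, where $\theta_{mc}=\tfrac12\,\nu\circ a$.*

The proof and the calculations for this section are in SM §S4. At $\theta=\theta_{mc}$, (7) is the null limit in Theorem 3.1 of Frostig and Heller. Standardization therefore acts as a control variate whose coefficient is not chosen to reduce the variance. For bounded $x$ and $\beta$, we have $V(0)=O(\|R^{-1}\|)$, while $V(\theta_{mc})$ can be of order $\|R^{-1}\|^2$.

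The usual regression adjustment for auxiliary moments (see, e.g., Hu et al., 2022) estimates the best coefficient.

> **Algorithm 1.** Test of $\beta_j=0$ from data of type $U$.
>
> 1. Compute $\tilde\beta$ by (3), $\hat\nu=\hat R_r^{-1}e_j$ and $\hat\sigma^2=1-\tilde\beta'\hat R_r\tilde\beta$.
> 2. Regress $(X_r\hat\nu)\circ(X_r\tilde\beta)$ on an intercept and the columns of $X_r\circ X_r$. Let $\hat\theta$ be the slopes and $\hat V$ the mean squared residual.
> 3. Refer $(\tilde\beta_j-\hat\theta'\delta)\big/\{\hat\sigma^2\hat\nu_j/n_o+(n_o^{-1}+n_r^{-1})\hat V\}^{1/2}$ to the standard normal distribution.

If $\mathbb V(x^2)$ is nonsingular, the law of large numbers gives $\hat\theta\to\arg\min V$ and $\hat V\to\min V$. The test then has the nominal asymptotic level whenever the limit in (7) is nondegenerate. Its variance is at most that of $\tilde\beta_j$ and that of $\hat\beta_{mc,j}$. It takes $O(n_rp^2+p^3)$ operations.

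**Remark 3.** For Gaussian covariates, with $w=\nu\circ a$,

$$V(0)=h\nu_j,\qquad V(\theta_{mc})=h\nu_j-2\nu_ja_j^2+\tfrac12w'(R\circ R)w. \tag{8}$$

If $R_{il}=\rho^{|i-l|}$, then $V(\theta_{mc})\le3V(0)$ for every $\rho\in(0,1)$. Simulations with Gaussian autoregressive covariates therefore cannot reveal an unbounded variance ratio, however strong the correlation.

### 5.2 An example with three SNPs

Let the haplotypes $100$, $010$ and $001$ each have frequency $q=(1-\lambda)/3$, and let $000$ have frequency $\lambda$. After flipping the third allele, this is the clade with two subclades of §4. All pairwise correlations are below $1/2$ in absolute value. Let the first SNP be causal, and test the second. Then

$$\frac{V(0)}h=\frac{1-2q}{2\lambda},\qquad \frac{V(\theta_{mc})-V(0)}h=\frac{q(1-2q)}{2\lambda(1-q)}\left\{\frac{1-3q+3q^2}{2\lambda(1-q)}-1\right\}. \tag{9}$$

Table 1 evaluates these asymptotic variances. When $n_r\ll n_o$, their ratio is the factor by which standardization multiplies the required panel size. It is about 13 for a haplotype of frequency 1%, and grows like $1/(8\lambda)$.

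| $\lambda$ | Rescaled, $V(0)/h$ | Standardized, $V(\theta_{mc})/h$ | Ratio |
|---|---|---|---|
| 0.1 | 2.0 | 3.4 | 1.7 |
| 0.04 | 4.5 | 15.9 | 3.5 |
| 0.01 | 17 | 219 | 12.9 |
| 0.001 | 167 | 20,938 | 125 |

*Table 1: Variance due to the use of two samples, computed from (9).*

## 6 Discussion

Z-scores and an LD correlation matrix carry much less information on joint effects than the same statistics accompanied by standard deviations. Studies should therefore report standard errors, and LD repositories should report the standard deviation of each SNP in the panel.

The rescaling (3) presumes that all SNPs were measured on the same individuals and that the reported values are accurate. By inequality (S2), a relative error $\varepsilon\le1$ in the entries of $\tilde a$ adds a term of order $B^2\varepsilon$ to our risk bound. Coarse rounding, or a meta-analysis in which SNPs come from different cohorts, may thus cancel the gain.

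We have not determined how the rates depend on a growing $k$. The factor $\log p$ in the lower bounds is proved only for Gaussian covariates. The level of Algorithm 1 is established for a fixed covariate distribution, and we have not studied its finite-sample calibration when the panel contains few copies of the rare haplotype.

# Supplementary material

The quantities $\hat a$, $\tilde a$, $X_r$ and $\delta$ do not depend on the units of measurement. In §S1, §S3 and §S4 we therefore compute all sample moments in population-standardized units. Let $\hat\Sigma_o,\hat\Sigma_r$ be the sample covariance matrices of $x$, and $g$ the sample covariance of $x$ and $y$, with the sample size as divisor. Then

$$\hat a=D_o^{-1}g/s,\qquad \tilde a=D_r^{-1}g/s,\qquad \hat R_r=D_r^{-1}\hat\Sigma_rD_r^{-1}.$$

We abbreviate total variation by TV.

## S1 Proof of the upper bounds in Theorem 3.1

Constants $C$ depend on $k$, and on $K$ in the bounded case. We repeatedly use $(b'Rb)^{1/2}\le\|b\|_1$. In particular, $L(\hat\beta[v])\le4B^2$.

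Let $t\ge\log p$ and $\mu=C_0t/n$, where $C_0\ge1$ is chosen below. Suppose first that $\mu\le1$, and define $\|b\|_\mu^2=b'Rb+\mu\|b\|_2^2$.

**Concentration.** We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|Z|^m\le\frac12m!\,A_1A_2^{m-2}$ for all $m\ge2$, then the mean of $N$ independent copies is within $\sqrt{2A_1u/N}+A_2u/N$ of $\mathbb EZ$ with probability at least $1-2e^{-u}$.

Let $\xi=x'b$ and $\xi_1=x'b_1$, where $b,b_1$ are $2k$-sparse unit vectors for $\|\cdot\|_\mu$. These variables have variance at most one, and are either Gaussian or bounded by $K\sqrt{2k/\mu}$. Hence the moment condition holds

- for $\xi\xi_1$, with $A_1=A_2=C/\mu$;
- for $\xi$, $\xi x_l$, $\xi y$, $y$ and $y^2$, with $A_1=C$ and $A_2=C/\sqrt\mu$.

For each support of size $\min(2k,p)$, choose a basis that is orthonormal for $\|\cdot\|_\mu$. Apply the inequality with $u=(2k+2)t$ to the at most $Cp^{2k+1}$ variables formed from these bases. For $N\ge n$ we have $t/(N\sqrt\mu)\le\sqrt{t/N}\le C_0^{-1/2}$, and centering contributes products of means of size at most $Ct/N$. Thus, with probability at least $1-Ce^{-t}$, for all $2k$-sparse $b$ and $\hat\Sigma\in\{\hat\Sigma_o,\hat\Sigma_r\}$,

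$$
\begin{aligned}
|b'(\hat\Sigma-R)b|&\le CC_0^{-1/2}\|b\|_\mu^2, &\qquad \|(\hat\Sigma-R)b\|_\infty&\le C\|b\|_\mu\sqrt{t/n},\\
|b'(g-a)|&\le C\|b\|_\mu\sqrt{t/n_o}, & |s^2-1|&\le C\sqrt{t/n}.
\end{aligned}\tag{S1}
$$

Here $C$ does not depend on $C_0$. Taking $b=e_l$ shows that $\|D_o-I\|$ and $\|D_r-I\|$ are at most $C\sqrt{t/n}$. Fix $C_0$ so large that these two norms, $|s-1|$ and $CC_0^{-1/2}$ are all at most $1/2$.

**The basic inequality.** Let $\Delta=\hat\beta[v]-\beta$ and $b=D_r^{-1}\Delta$. Then $b$ is $2k$-sparse and $\|b\|_1\le4B$. By (S1) and the optimality of $\hat\beta[v]$,

$$\tfrac12\|b\|_\mu^2-16\mu B^2\le b'\hat\Sigma_rb=\Delta'\hat R_r\Delta\le2\Delta'(\tilde a-\hat R_r\beta)+4B\|v-\tilde a\|_\infty.$$

Furthermore,

$$\Delta'(\tilde a-\hat R_r\beta)=s^{-1}b'(g-a)+b'R\,(s^{-1}I-D_r^{-1})\beta-b'(\hat\Sigma_r-R)D_r^{-1}\beta.$$

In absolute value, the first term is at most $C\|b\|_\mu\sqrt{t/n_o}$. The other two are at most $C\|b\|_\mu B\sqrt{t/n}$, by Cauchy–Schwarz in the inner product of $R$ and by (S1), respectively. Solving the resulting quadratic inequality, and using $(\Delta'R\Delta)^{1/2}\le\|b\|_\mu+\|(D_r-I)b\|_1$, we obtain for all $v$

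$$L(\hat\beta[v])\le C\Big\{\frac t{n_o}+B^2\frac tn+B\|v-\tilde a\|_\infty\Big\}. \tag{S2}$$

For $v=\tilde a$ the last term vanishes. For $v=\hat a$, the bound $\|a\|_\infty\le B$ gives

$$B\|\hat a-\tilde a\|_\infty\le CB\sqrt{t/n}\,\big(B+\sqrt{t/n_o}\big)\le C\big(B^2\sqrt{t/n}+t/n_o\big).$$

If $\mu>1$, both resulting bounds on the loss follow from $L\le4B^2$. They therefore hold with probability at least $1-Ce^{-t}$ for every $t\ge\log p$. Integrating over $t$ gives the upper bounds in (4) and (5), since $M_{S_o},M_{S_r}\le M_S$.

The argument did not use independence between the two samples. Taking the panel to be the original sample shows that $(\hat a,\hat R_o)$ gives risk at most $C\log p/n_o$. For $k=1$ we have $b'\hat R_ob=\|b\|_2^2$ on $\mathcal B$, so this estimator depends on $\hat a$ alone. ∎

## S2 Proof of the lower bounds in §3

### S2.1 Two lemmas

**Lemma 1.** *Let $P_0,\dots,P_m$ be distributions, $m\ge1$. Suppose that for each $j\ge1$ there is a $Q_j$ with $\mathrm{TV}(P_j,Q_j)\le1/20$ and $\int(dQ_j/dP_0)^2dP_0\le\sqrt{m+1}$. Then every rule $\hat J$ has $\max_jP_j(\hat J\ne j)\ge1/10$.*

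*Proof.* Put $Q_0=P_0$. Two applications of Cauchy–Schwarz give

$$\frac1{m+1}\sum_jQ_j(\hat J=j)\le(m+1)^{-3/4}\sum_jP_0(\hat J=j)^{1/2}\le(m+1)^{-1/4}<0.85.$$

Replacing $Q_j$ by $P_j$ adds at most $1/20$. ∎

Suppose in addition that the loss in each model is at least the square of a common seminorm, in which the coefficient vectors are at least $d$ apart. Applying the lemma to the nearest-point rule shows that the minimax risk is at least $d^2/40$.

For $N$ independent observations from centered Gaussian distributions with covariances $\Sigma_1$ (under $Q$) and $\Sigma_0$ (under $P$), direct integration gives

$$\int(dQ/dP)^2dP=\prod_i(1-\eta_i^2)^{-N/2}\le\exp\Big(N\sum_i\eta_i^2\Big). \tag{S3}$$

Here $1+\eta_i$ are the eigenvalues of $\Sigma_0^{-1}\Sigma_1$, and $\eta_i^2\le1/2$. Passing to a statistic cannot increase the integral.

**Lemma 2.** *Fix a vector $q$ of linearly independent quadratic forms on $\mathbb R^d$ and a compact set $\mathcal K$ of positive definite matrices. There are $\eta_0>0$ and $N_0$ with the following property. For $i=0,1$, let $Z_i\sim N(0,\Sigma_i)$, where $\Sigma_0,\Sigma_1$ are within $\eta_0$ of the same element of $\mathcal K$. Let $q_i$ be vectors of quadratic forms with coefficients within $\eta_0$ of those of $q$. If $\mathbb Eq_0(Z_0)=\mathbb Eq_1(Z_1)$ and $N\ge N_0$, then the sums of $N$ independent copies of $q_0(Z_0)$ and of $q_1(Z_1)$ are within $1/20$ in TV.*

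*Proof.* The sums have the distributions of $\Lambda_i(W)$, where $W$ is standard Wishart with $N$ degrees of freedom, the maps $\Lambda_i$ are linear, and $\Lambda_0(I)=\Lambda_1(I)$. For fixed $d$, the matrix $(W-NI)/\sqrt N$ converges in TV to a nondegenerate centered Gaussian symmetric matrix $G$ (see, e.g., Jiang and Li, 2015). Choose $N_0$ so that the distance is at most $1/60$ for $N\ge N_0$.

It remains to bound $\mathrm{TV}(\Lambda_0G,\Lambda_1G)$ by $1/60$. Both maps are within $O(\eta_0)$ of the same member of a compact family of surjective maps. The two centered Gaussian vectors thus have uniformly nonsingular covariances that differ by $O(\eta_0)$, and a small $\eta_0$ suffices. ∎

The centered cross-products of a Gaussian sample of size $n_o$ are distributed as such sums with $N=n_o-1$.

### S2.2 Proof of the lower bounds in Theorem 3.1

All variables below have mean zero, and the noise variance is set so that $\mathbb V(y)=1$. Constants are absolute. In each step $\log(m+1)\ge c\log p$.

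**Step 1: the term $\log p/n_o$.** Take $R=I$ and $m=p$. Let $\beta=0$ under $P_0$ and $\beta=\rho e_j$ under $P_j=Q_j$. Even with the full data, (S3) bounds the integral in Lemma 1 by $\exp(2n_o\rho^2)$. The choice $\rho^2=\min\{B^2/4,\log(p+1)/(4n_o)\}$ gives the lower bound $c\min\{B^2,\log p/n_o\}$ for all four types of data.

This settles $k=1$. It also gives the bound $cB^2$ when $n_o$ is below any fixed constant. From now on we assume that $n_o-1\ge N_0$ in both applications of Lemma 2.

**Step 2: the term $B^2\log p/n_r$.** Let all variances be one, $\rho=B/2$ and $0<\eta\le\min(\eta_0,1/2)$. The baseline model has $R=I$ and $a=\rho e_1$. For $j=2,\dots,p$, model $j$ has the same $a$, and its only nonzero correlation between covariates is $R_{1j}=\eta$. Its coefficient vector is $\rho(e_1-\eta e_j)/(1-\eta^2)\in\mathcal B$.

The forms $(y^2,x_1^2,x_j^2,x_1y,x_jy)$ have the same means in model $j$ and in the baseline, so Lemma 2 applies to their sample versions. Given these, the summary statistics of the other covariates have a distribution that depends only on $s$. Hence the distributions of $(\hat a,D_o,s)$ in the two models are within $1/20$.

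Let $Q_j$ draw the study from the baseline and the panel from model $j$. By (S3) the integral is at most $\exp(2n_r\eta^2)$. The coefficient vectors are at least $\rho\eta$ apart, and $R\succeq I/2$. Taking $\eta^2=c\min\{1,\log p/n_r\}$ gives $M_U\ge cB^2\min\{1,\log p/n_r\}$. Together with Step 1 this proves (4), since $B^2/n\le1/n_o+B^2/n_r$.

**Step 3: the term $B^2\sqrt{\log p/n}$.** Let $m=\lfloor(p-1)/2\rfloor$, and let $f,u_i,v_i$ be independent standard normal variables. The recorded covariates are $f$ and the $m$ pairs

$$U_i=\sqrt{\vartheta_i}\,u_i,\qquad W_i=f+U_i+\tau v_i.$$

If $p$ is even, add one independent covariate. For $0<\tau\le\kappa\le\kappa_0$, with $\kappa_0$ a small constant, define $\vartheta$ by

$$1+\vartheta+\tau^2=(1+\kappa\tau)^2(2+\tau^2).$$

Then $1\le\vartheta\le1+5\kappa\tau$. Fix $\rho\in(0,1/3]$, an index $j$, and the values $\vartheta_i$ for $i\ne j$. Consider three models.

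| Model | $\vartheta_j$ | Regression function |
|---|---|---|
| $\mathsf H^-$ | $1$ | $\rho f$ |
| $\mathsf H^+$ | $\vartheta$ | $\rho f$ |
| $\mathsf A$ | $\vartheta$ | $\rho(f+\kappa v_j)$ |

Let $\bar{\mathsf A}$ be $\mathsf A$ with the $j$th pair recorded in different units, as $U_j/\sqrt\vartheta$ and $W_j/(1+\kappa\tau)$. The models $\mathsf A$ and $\bar{\mathsf A}$ have the same $R$, the same $\beta$, and the same distribution of $(\hat a,X_r)$.

*Claim. The distributions of $(\hat a,D_o,s)$ under $\bar{\mathsf A}$ and $\mathsf H^-$ are within $1/20$ in TV.*

In either model, call the recorded $j$th pair $(\bar U,\bar W)$, and put $\zeta=(\bar W-f-\bar U)/\tau$. The summary statistics of $f,\bar U,\bar W$ and $y$ are a fixed one-to-one function of the sample versions of

$$(y^2,\ f^2,\ \bar U^2,\ \bar W^2,\ fy,\ \bar Uy,\ \zeta y). \tag{S4}$$

In both models this vector has mean $(1,1,1,2+\tau^2,\rho,0,0)$. Under $\mathsf H^-$ we have $\zeta=v_j$. Under $\bar{\mathsf A}$,

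$$\zeta=\frac{v_j-\kappa f+\tau^{-1}(\sqrt\vartheta-1-\kappa\tau)\,u_j}{1+\kappa\tau},$$

and the coefficient of $u_j$ is $O(\kappa)$. So in both models (S4), viewed as a vector of forms in $Z=(f,u_j,v_j,y)$, is within $O(\kappa)$ of

$$\big(y^2,\ f^2,\ u_j^2,\ (f+u_j)^2,\ fy,\ u_jy,\ v_jy\big).$$

These seven forms are linearly independent. The two covariance matrices of $Z$ differ by $O(\kappa)$, and the one under $\mathsf H^-$ ranges over a compact set of positive definite matrices for $\rho\in[0,1/3]$. Lemma 2 therefore applies if $\kappa_0$ is small.

Finally, condition on the sampled values of $Z$. By the rotation invariance of the remaining Gaussian columns, the distribution of the remaining summary statistics depends only on the sample covariance matrix of $(f,y)$. This dependence is the same in both models, and that matrix is part of (S4). The claim follows.

Let $P_j$ be the distribution of the data under $\mathsf A$ for type $S_o$, and under $\bar{\mathsf A}$ for type $S_r$. In each case the observed panel has exactly its distribution under $\mathsf H^+$. By the claim, $P_j$ is within $1/20$ of

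$$Q_j:\quad\text{the study is drawn from }\mathsf H^-\text{ and the panel from }\mathsf H^+.$$

The baseline $P_0$ has regression function $\rho f$, and its variances $\vartheta_i$ are also used for the pairs $i\neq j$ in $P_j$ and $Q_j$.

- If $n_r\le n_o$, take all $\vartheta_i=1$. Then $Q_j$ differs from $P_0$ only in the panel.
- If $n_r>n_o$, take all $\vartheta_i=\vartheta$. Then $Q_j$ differs from $P_0$ only in the study.

In both cases the only difference is the variance of $U_j$ in a sample of size $n$. By (S3),

$$\int(dQ_j/dP_0)^2dP_0\le\exp(25\,n\kappa^2\tau^2). \tag{S5}$$

Now set $\rho=B/3$ and $\kappa=\tau$, with $\tau^4=\min\{\kappa_0^4,\log(m+1)/(50n)\}$, so that Lemma 1 applies. The regression function of $\mathsf A$ becomes $\rho(W_j-U_j)$. Its standardized coefficient vector is 2-sparse, with $\ell_1$ norm $\rho(\sqrt{1+\vartheta+\tau^2}+\sqrt\vartheta)\le B$.

Each $v_i$ enters only $W_i$, and $\mathbb V(W_i)\le3$. Hence in all $m+1$ models

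$$L(\hat\beta)\ge\frac{\tau^2}3\sum_i(\hat\beta_{W_i}-\beta_{W_i})^2.$$

The vectors $(\beta_{W_i})_i$ of different models are at least $\rho$ apart. Therefore

$$\min(M_{S_o},M_{S_r})\ge cB^2\tau^2\ge c'B^2\min\{1,\sqrt{\log p/n}\}.$$

With Step 1 and $M_S\ge M_{S_o}$, this proves (5). ∎

### S2.3 Proofs of Corollary 3.2 and Proposition 3.3

For the positive parts of the corollary, note that $\|\hat\beta[v]-\beta\|_2^2\le L(\hat\beta[v])/\lambda$. Threshold the estimator at $B/(6k)$, and apply Markov's inequality with Theorem 3.1.

For the negative parts, use Step 3 with $\rho=B/3$ and $\kappa^2=\tau^2=3(4k+3)\lambda$. A combination $b_0f+\sum_ib_iU_i+\sum_id_iW_i$ has variance at least

$$\Big(b_0+\sum_id_i\Big)^2+\sum_i(b_i+d_i)^2+\tau^2\sum_id_i^2.$$

If at most $2k$ coefficients are nonzero, this is at least $\tau^2/(4k+3)$ times the sum of their squares. All covariates have variance at most 3, so the eigenvalue condition holds. The $m+1$ models have distinct supports, and their nonzero coefficients have size at least $B/3$.

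First take all $\vartheta_i=\vartheta$, and compare $\mathsf A$ with $\mathsf H^+$ using the full data. They differ only in the correlation $\rho\tau/\sqrt{1-\rho^2}$ between $v_j$ and $y-\rho f$, so (S3) gives the bound $\exp(n_o\tau^2)$. By Lemma 1, recovery is impossible if $n_o\le c\lambda^{-1}\log p$. This proves (i), and for small $\lambda_0$ it covers $n_o\le N_0$ in (ii). For larger $n_o$, (ii) follows from (S5) and Lemma 1.

For the proposition, Step 1 with $B=1/2$ covers $n_o\le N_0$. Otherwise take $m=1$, $\rho=1/3$, $\kappa=\kappa_0$, and $\tau\le\kappa_0$ so small that $50n_o\kappa_0^2\tau^2\le\log2$. The models $\mathsf A$ and $\mathsf H^+$ have the same covariate distribution and $h\le1/2$. Their regression functions differ by $\rho\kappa_0v_1$. Apply Lemma 1 to the distributions of $\hat a$, with $Q_1$ given by $\mathsf H^-$. The risk is at least $\rho^2\kappa_0^2/40$.

The unbiased sample covariance of $x$ and $y$ has covariance matrix $(R+aa')/(n_o-1)$, which gives the last statement. ∎

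## S3 Proof of Theorem 4.1

### S3.1 Proof of part (ii)

The vector $R^{-1/2}x$ has identity covariance and squared norm at most $C/\lambda$, so $\mathbb E\|R^{-1/2}x\|^4\le C/\lambda$. In a sample of size $N$ we also have $R^{-1/2}D^{-1}R^{1/2}=I+O_P((N\lambda)^{-1/2})$. Hence, in either sample,

$$R^{-1/2}\hat\Sigma R^{-1/2}\to I,\qquad R^{-1/2}\hat RR^{-1/2}\to I\qquad\text{in probability.} \tag{S6}$$

Since $\mathbb E(y^2\mid x)$ is bounded, a variance calculation gives $R^{-1/2}(g-\hat\Sigma_r\beta)=O_P(n^{-1/2})$. Thus $\hat\Sigma_r^{-1}g-\beta=O_P((n\lambda)^{-1/2})$, and the same bound holds for $\tilde\beta=D_r\hat\Sigma_r^{-1}g/s$. Finally,

$$\hat\beta_{mc}-\tilde\beta=\hat R_r^{-1}(\hat a-\tilde a)=O_P(\lambda^{-1}n^{-1/2}).$$

The three properties of the models are verified in §S3.3. ∎

### S3.2 A limit theorem in total variation

Genotype counts are discrete, but the phenotype noise smooths them sufficiently.

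**Lemma 3.** *Consider samples of size $N\to\infty$ from models (1) with genotypes in $\{0,1,2\}^p$. Suppose that the genotype distribution, $\beta$ and $\sigma$ converge, with positive limits for $\sigma$ and for the variance of each SNP. Suppose that $R\succeq c\lambda I$ and $N\lambda\to\infty$. Let $\Gamma$ be the covariance matrix of $(xy-\frac12a\circ x^2,\ y^2)$ in the limiting model. If $\Gamma$ is nonsingular, then*

$$\xi=\sqrt N\,(s\hat a-a,\ s^2-1)\ \to\ N(0,\Gamma)\quad\text{in TV},$$

*where the centering $a$ is that of the $N$th model.*

*Proof.* Let $\eta$ be $\sqrt N$ times the centered vector of the $3^p$ empirical genotype frequencies. We first couple $\eta$ with a centered Gaussian vector $\eta^*$ so that

$$\mathbb E\|\eta-\eta^*\|\le CN^{-1/2}. \tag{S7}$$

We show by induction on the number $d$ of cells that a multinomial $(N,\pi)$ vector can be written as $N\pi+\sqrt NZ$ plus an error of mean norm at most $C_d$. Here $Z$ is centered Gaussian with bounded covariance, and its distribution depends only on $\pi$.

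A sum of independent copies of a centered variable $Y$ is within Wasserstein-1 distance $\mathbb E|Y|^3/\mathbb EY^2$ of the centered normal with the same variance (Goldstein, 2010). This couples the first cell with a normal variable, with mean error at most one. Given this pair, the other cells are multinomial with $N'$ trials, where $N'$ is $N$ minus the first count. Apply the induction hypothesis conditionally. The resulting Gaussian vector has a distribution free of $N'$, so it is independent of the first pair. Since $\mathbb E|\sqrt{N'}-\sqrt{\mathbb EN'}|\le\{\mathbb V(N')/\mathbb EN'\}^{1/2}\le1$, the induction closes and (S7) follows.

By (S6), we may restrict to the event that $\hat R_o$ is invertible. Let $G=N^{-1/2}X_o'\epsilon$, where $X_o$ is the sample-standardized design. Given the genotypes, $G\sim N(0,\sigma^2\hat R_o)$, and

$$s\hat a=D_o^{-1}\hat\Sigma_o\beta+\frac G{\sqrt N},\qquad s^2=\beta'\hat\Sigma_o\beta+\frac{2\beta'D_oG}{\sqrt N}+\frac{G'\hat R_o^{-1}G+\sigma^2\chi}N.$$

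Here $\chi\sim\chi^2_{N-p-1}$ is independent of the genotypes and of $G$, and $G'\hat R_o^{-1}G\sim\sigma^2\chi_p^2$. A Taylor expansion in the genotype frequencies gives

$$\xi=\Lambda\eta+(G,\ 2\beta'G+F)+e,\qquad F=\sigma^2(\chi-N)/\sqrt N.$$

The matrix $\Lambda$ is deterministic and bounded, and $e=O_P(N^{-1/2})$. The first $p$ coordinates of $e$ depend only on $\eta$, and the last only on $(\eta,G)$.

We make three replacements, each costing $o(1)$ in TV.

1. The variable $F$ is independent of $(\eta,G)$ and converges in TV to a nondegenerate normal. Replace it by this limit, and drop the last coordinate of $e$.
2. By (S6), replace $G$ by a $N(0,\sigma^2R)$ vector independent of $\eta$.
3. The vector $(G,2\beta'G+F)$ is now Gaussian with covariance at least $c'\lambda I$, and we take it independent of $(\eta,\eta^*)$. Replace $\Lambda\eta+e$ by $\Lambda\eta^*$. By (S7), the conditional cost is $O_P((N\lambda)^{-1/2})$, and bounded convergence applies.

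The result is a centered Gaussian vector. The Lindeberg theorem and the delta method show that $\xi\to N(0,\Gamma)$ weakly, so the covariance of this Gaussian vector tends to $\Gamma$. Since $\Gamma$ is nonsingular, the convergence holds in TV. ∎

### S3.3 Proof of part (i)

Let $a^0=R_0\beta^0$, let $z$ be the standardized haplotype under $P$, and put $\phi=\sum_l\omega_la^0_l\gamma_lz_l$. By (6), the coefficient vector of $\phi$ is not a multiple of $\omega$, so $\mathbb E_P\phi^2>0$. For small $|\kappa|$ define

$$P_{\lambda,\kappa}=(1-\lambda)(1+\kappa\phi)P+\lambda P^*.$$

Its correlation matrix $R_{\lambda,\kappa}$, which is also that of the genotypes, extends smoothly to a neighborhood of $(0,0)$.

The covariance matrix of $P_{\lambda,\kappa}$ is at least $\lambda(1-\lambda)(\Sigma_\kappa+dd')$. Here $\Sigma_\kappa$ is the covariance of $P_{0,\kappa}$, and $d$ is the rare haplotype minus the mean of $P_{0,\kappa}$. The rare haplotype violates the relation, so $\Sigma_\kappa+dd'$ is uniformly positive definite for small $\kappa$. Thus $R_{\lambda,\kappa}\succeq c\lambda I$. The allele frequencies stay away from 0 and 1, so $x$ is bounded.

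**Matching the marginal correlations.** Let $D_\kappa$ contain the standard deviations under $P_{0,\kappa}$. This distribution has the same support as $P$, so $R_{0,\kappa}D_\kappa D_0^{-1}\omega=0$. At $\kappa=0$ we have $\partial_\kappa\log D_{\kappa,ll}=\frac12\gamma_l\mathbb E_P(\phi z_l)$. Differentiating the identity gives

$$\omega'(\partial_\kappa R_{0,\kappa})\beta^0\big|_{\kappa=0}=-\tfrac12\sum_l\omega_la^0_l\gamma_l\,\mathbb E_P(\phi z_l)=-\tfrac12\mathbb E_P\phi^2\ne0.$$

Since $\omega_j\ne0$, the columns of $R_0$ other than the $j$th span $\omega^\perp$. Hence the map $(\kappa,b)\mapsto R_{0,\kappa}b$, restricted to $b_j=0$, has an invertible derivative at $(0,\beta^0)$. By the implicit function theorem there are $\kappa_\lambda=O(\lambda)$ and $b_\lambda=\beta^0+O(\lambda)$, with $(b_\lambda)_j=0$, such that

$$R_{\lambda,\kappa_\lambda}b_\lambda=R_{\lambda,0}(\beta^0+\omega).$$

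Define the null models $\mathsf H^-=(P_{\lambda,\kappa_\lambda},b_\lambda)$ and $\mathsf H^+=(P_\lambda,\beta^0)$.

**The original study.** The models $\mathsf A$ and $\mathsf H^-$ have the same vector $a$. They also have the same limiting distribution of $(x,y)$, because $\omega'x=0$ in the limit.

We check that their common $\Gamma$ is nonsingular. Suppose that $b'(xy-\frac12a^0\circ x^2)+b_0y^2$ is constant in the limiting model. Given $x$, this is a polynomial in a nondegenerate normal variable, so $b_0=0$ and $b'x=0$. Thus $b$ is a multiple of $\omega$. If $b\ne0$, then $\sum_l\omega_la^0_lx_l^2$ is constant. Write $x=(z+\tilde z)/\sqrt2$, with $\tilde z$ an independent copy of $z$. Since $z_l^2=1+\gamma_lz_l$, the conditional expectation of this sum given $z$ is $\phi/2$ plus a constant. This contradicts $\mathbb V_P(\phi)>0$.

By Lemma 3, the distributions of $\hat a$ under $\mathsf A$ and $\mathsf H^-$ are within $o(1)$ in TV.

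**Conclusion.** The panel has the same distribution under $\mathsf A$ and $\mathsf H^+$. The data under $\mathsf A$ are therefore within $o(1)$ of a study from $\mathsf H^-$ combined with a panel from $\mathsf H^+$.

The haplotype frequencies of the two null models have ratios $1+O(\lambda)$. Their regression functions and noise variances differ by $O(\lambda)$. Their Kullback–Leibler divergence is thus $O(\lambda^2)$ per individual. By Pinsker's inequality, switching the smaller sample to the model of the larger one costs $O(\sqrt{n\lambda^2})=o(1)$ in TV. So (i) holds with $\mathsf H^-$ when $n_r\le n_o$, and with $\mathsf H^+$ otherwise. ∎

## S4 Proof of Proposition 5.1 and calculations for §5

Let $\mathbb E_o$ and $\mathbb E_r$ denote sample averages. Since $\beta_j=0$,

$$\tilde\beta_j=\frac{D_{r,jj}}s\,e_j'\hat\Sigma_r^{-1}(g-\hat\Sigma_r\beta)=\mathbb E_o(\epsilon\,\nu'x)+(\mathbb E_o-\mathbb E_r)\psi+o_P(n_r^{-1/2}).$$

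Also $\delta=(\mathbb E_o-\mathbb E_r)x^2+o_P(n_r^{-1/2})$. The variable $\epsilon\,\nu'x$ has variance $\sigma^2\nu_j$ and is uncorrelated with functions of $x$. The central limit theorem gives (7). The last statement of the proposition follows from

$$\hat a_l=\tilde a_l(1+\delta_l)^{-1/2}=\tilde a_l-\tfrac12a_l\delta_l+o_P(n_r^{-1/2}).\qquad∎$$

**Remark 3.** For Gaussian $x$, the variables $\nu'x$ and $\beta'x$ are independent under $H_0$. Hence $\mathbb V(\psi)=h\nu_j$. Also $\mathrm{Cov}(\psi,x^2)=2a_je_j$ and $\mathbb V(x^2)=2R\circ R$, which gives (8).

In the autoregressive case, $w$ is supported on $j$ and its neighbors, and $\sum_lw_l=\beta_j=0$. Thus $w=\sum_{l=j\pm1}w_l(e_l-e_j)$. For each neighbor $l$,

$$|w_l|\le\frac{\rho\sqrt h}{1-\rho^2},\qquad (e_l-e_j)'(R\circ R)(e_l-e_j)=2(1-\rho^2).$$

For interior $j$ we have $\nu_j=(1+\rho^2)/(1-\rho^2)$, and the triangle inequality gives $\frac12w'(R\circ R)w\le4\rho^2h/(1-\rho^2)\le2h\nu_j$. At an endpoint the bound is $\rho^2h/(1-\rho^2)\le h\nu_j$.

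**Equation (9).** For symmetric $M$ and $x=(z+\tilde z)/\sqrt2$,

$$x'Mx=\tfrac12z'Mz+\tfrac12\tilde z'M\tilde z+z'M\tilde z,$$

and the three terms are uncorrelated. The last has variance $\mathrm{tr}(MRMR)$. Hence $\mathbb V(x'Mx)$ is the average of $\mathbb V(z'Mz)$ and the Gaussian value $2\,\mathrm{tr}(MRMR)$.

By homogeneity we may compute with $\beta=e_1$. Then

$$\nu_2=\frac{(1-q)(1-2q)}\lambda,\qquad a_2=R_{12}=-\frac q{1-q},\qquad w=\frac q\lambda\,(1-q,\ 2q-1,\ -q)'.$$

On the haplotypes $(000,100,010,001)$, the forms $\psi$ and $\theta_{mc}'z^2$ take the values

$$\Big(\frac q\lambda,\ 0,\ -1,\ 0\Big)\qquad\text{and}\qquad\frac{1-2q}{2q(1-q)}\,(0,\ w_1,\ w_2,\ w_3).$$

Averaging the resulting variances with those in (8) gives (9).
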